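# CRITICAL DIMENSIONS FOR THE L⁴ RATE OF PARTICLE FILTERS WITH SMOOTH IMPORTANCE DENSITIES AND POINTWISE FINITE WEIGHT MOMENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Particle filters with unbounded importance weights are commonly justified by moment conditions. Mbalawata & Särkkä (2014) state that a finite seventh conditional moment of the weights gives a fourth error moment of order $N^{-2}$, but their proof uses a bound that is uniform in the previous state. In this paper, we determine what finiteness at each previous state gives by itself. We treat bounded, positive, continuous model densities, and smooth importance densities that dominate a multiple of the transition density outside a compact set.

The answer depends on the state dimension $n$. The order $N^{-2}$ is guaranteed if and only if $n\le22$, and for a moment of order $p\ge4$ if and only if $n\le4p-6$. For $p=7$, the worst-case exponent falls from $2$ to exactly $3/2$ at $n=23$, to $1$ at $n=24$, and to $1/(2k)$ for $24k<n\le24k+22$, $k\ge1$. In the other two dimensions of each block we obtain only bounds. The lower bounds hold for the filtering mean of a linear Gaussian model, with a weight function that has a single singular point. The upper bounds come from a sublevel set estimate for smooth families of nonnegative functions.

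***Index Terms***— Particle filter convergence, unbounded importance weights, moment conditions, lower bounds, sublevel sets

## 1. INTRODUCTION

Many estimation problems in signal processing concern a hidden Markov state $x_t\in\mathbb R^n$ that is observed through noisy measurements $y_t$. They are described by a state space model

$$x_0\sim\pi_{0|0},\qquad x_t\sim f(x_t\mid x_{t-1}),\qquad y_t\sim g(y_t\mid x_t),\tag{1}$$

where $f$ is a transition density with respect to Lebesgue measure and $g$ is a measurement density. We regard the measurements as fixed and write $g_t(x)=g(y_t\mid x)$.

Let $\pi_{t|s}$ be the distribution of $x_t$ given $y_{1:s}$. With the notation $(\nu,\phi)=\int\phi\,d\nu$ and $f\phi(x')=\int f(x\mid x')\phi(x)\,dx$, the Bayesian filter is

$$(\pi_{t|t-1},\phi)=(\pi_{t-1|t-1},f\phi),\qquad(\pi_{t|t},\phi)=\frac{(\pi_{t|t-1},g_t\phi)}{(\pi_{t|t-1},g_t)}.\tag{2}$$

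Particle approximations of (2) are studied in [1] under a weight moment condition, whose stated purpose is to admit weights that are infinite at isolated points. Assumption 4.4 of [1] asks that a conditional moment given $x_{t-1}$ be *finite*, whereas Lemma 4.6 there needs it to be *bounded* in $x_{t-1}$. Finiteness is easier to verify, because one examines each singularity separately. One might expect smoothness and compactness to make the distinction harmless. We show that, for the convergence rate, this is true exactly up to a critical dimension.

## 2. PARTICLE FILTERING

A particle filter replaces $\pi_{t|t}$ by the empirical measure $\pi^N_{t|t}$ of $N$ particles. These are proposed from an importance density $q_t(x\mid x')$, which may depend on the measurements, and are weighted by

$$w_t(x,x')=\frac{g_t(x)f(x\mid x')}{q_t(x\mid x')}.\tag{3}$$

We measure the error by

$$\mathcal E_t^N(\phi)=\mathrm E\Big[\big|(\pi^N_{t|t},\phi)-(\pi_{t|t},\phi)\big|^4\Big].\tag{4}$$

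For bounded weights and test functions, the order $N^{-2}$ is classical [2]. Unbounded test functions were treated in [3], general importance densities with bounded weights in [4], and unbounded weights in [1]. For bounded test functions, a uniformly bounded fourth conditional weight moment suffices [5]. Moment bounds for a single importance sampling step are given in [6, 7], and the $L^4$ bound of [7, Theorem 2.2] needs at least four weight moments. These results do not give our upper bounds: in dimension 22 our assumptions with $p=7$ allow $\mathrm E[w_1^4]=\infty$ (Remark 5.2).

The underlying analytic question is how the volume of $\{x:q_t(x\mid x')\le\varepsilon\}$ changes with $x'$. For real analytic functions of two variables, its decay exponent cannot deteriorate under small perturbations. This goes back to Karpushkin [8]; see [9] for another proof and partial results in three variables, and [10] for smooth functions of two variables. Varchenko [11] showed that stability fails in three variables. Our example uses his mechanism, in which an isolated zero opens into a surface. The new ingredients, to our knowledge, are the matching limits on this loss in high dimension (Lemmas 4.8 and 4.9).

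## 3. MODIFIED PARTICLE FILTER

We use the filter of [1, 3, 4], with thresholds $\gamma_t>0$ and a deterministic doubly stochastic matrix $(\alpha^i_j)$.

**Algorithm 1** Modified particle filter

1. Draw $x_0^1,\dots,x_0^N$ independently from $\pi_{0|0}$, and set $t=1$.
2. Independently for each $i$, select $j$ with probability $\alpha^i_j$, draw $\bar x^i\sim q_t(\cdot\mid x^j_{t-1})$, and put $w^i=w_t(\bar x^i,x^j_{t-1})$.
3. If $N^{-1}\sum_iw^i<\gamma_t$, repeat step 2.
4. Define $(\tilde\pi^N_{t|t},\phi)=\sum_iw^i\phi(\bar x^i)/\sum_iw^i$.
5. Draw $x_t^1,\dots,x_t^N$ independently from $\tilde\pi^N_{t|t}$. Their empirical measure is $\pi^N_{t|t}$.
6. Increase $t$ and go to step 2.

Each weight is evaluated at the ancestor actually selected, as identity (18) of [1] requires. If the previous particles make acceptance in step 3 a null event, we take $\tilde\pi^N_{t|t}$ to be the point mass at the origin. Our lower bounds use only events on which the first attempt is accepted. They therefore do not depend on this convention, and they also hold without step 3.

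## 4. CONVERGENCE RESULT

Fix a real number $p\ge4$ and put $\delta=p-1$. We make the following assumptions at every time $t\ge1$.

**Assumption 4.1.** *The threshold satisfies $0<\gamma_t<(\pi_{t|t-1},g_t)$.*

**Assumption 4.2.** *The functions $f$ and $g_t$ are bounded, continuous and strictly positive.*

**Assumption 4.3.** *The test function $\phi$ used at time $t$ is Borel, and $\sup_x|\phi(x)|^4g_t(x)<\infty$.*

**Assumption 4.4.** *For each $x'$, the density $q_t(\cdot\mid x')$ is positive almost everywhere, and*
$$\int w_t(x,x')^p\,q_t(x\mid x')\,dx=\int\frac{(g_t(x)f(x\mid x'))^p}{q_t(x\mid x')^{\delta}}\,dx<\infty .$$
*No bound uniform in $x'$ is assumed.*

**Assumption 4.5.** *The function $q_t$ is $C^\infty$ on $\mathbb R^n\times\mathbb R^n$, and $f/q_t$ is bounded outside a compact set $K_t\subset\mathbb R^n\times\mathbb R^n$.*

For $p=7$, the first four assumptions correspond to those stated in [1], with continuity and positivity added. The last one confines large weights to the vicinity of the zeros of a smooth density.

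Let $\kappa(n,p)$ be the supremum of those $\lambda$ for which these assumptions always imply $\mathcal E^N_t(\phi)=O(N^{-\lambda})$. The implied constant may depend on the model, the importance densities, the thresholds, $t$ and $\phi$.

**Theorem 4.6.** *Consider Algorithm 1 under Assumptions 4.1–4.5, with $p\ge4$.*

*i. The assumptions force the weights to be bounded if and only if $n\le2\delta$.*

*ii. They guarantee $\mathcal E_t^N(\phi)=O(N^{-2})$ if and only if $n\le4\delta-2=4p-6$.*

*iii. The worst-case exponent is*
$$\kappa(n,p)=\begin{cases}2,&n\le4\delta-2,\\ 3/2,&4\delta-2<n\le4\delta-1,\\ 1,&4\delta-1<n\le4\delta,\\ 1/(2k),&4k\delta<n\le4(k+1)\delta-2,\quad k=1,2,\dots\end{cases}$$

*iv. In the remaining dimensions $4(k+1)\delta-2<n\le4(k+1)\delta$, $k\ge1$, we have $1/(2k+2)\le\kappa(n,p)\le1/(2k)$.*

For the seventh moment, singular weights first become possible at $n=13$, and the exponents begin as follows.

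| $n$ | 1–22 | 23 | 24 | 25–46 | 49–70 | 73–94 |
|---|---|---|---|---|---|---|
| $\kappa(n,7)$ | 2 | 3/2 | 1 | 1/2 | 1/4 | 1/6 |

*Proof.* We prove the positive statements here and give the matching examples in Section 5. The constants $c,C>0$ may change from line to line.

By a *family in $\mathbb R^n$* we mean a $C^\infty$ function $h(x,\theta)\ge0$ defined near the origin of $\mathbb R^n\times\mathbb R^l$, for some $l$. Derivatives $\nabla^jh$ are taken in $x$. A family is *$\sigma$-integrable* if $h(\cdot,0)^{-\sigma}$ is integrable near $0$. It *has exponent $\lambda$* if there are a neighborhood $U$ of $0$ and a constant $C$ such that

$$\operatorname{vol}\{x\in U:h(x,\theta)\le\varepsilon\}\le C\varepsilon^\lambda\tag{5}$$

for all $\varepsilon\in(0,1)$ and all $\theta$ in a fixed neighborhood of $0$. The task is to deduce (5) from integrability at the single parameter $\theta=0$.

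Fix an integer $k\ge1$ and $D\in\{4k,4k+2\}$. For a family in $\mathbb R^3$, call a unit vector $\omega$ *flat* if

$$h(s\omega+s^2z,0)=O(|s|^{D+1})\quad\text{as }s\to0,\text{ for every }z\perp\omega .$$

We first show that, without flat directions, $h$ cannot be very degenerate at two different points.

**Lemma 4.7.** *Suppose that a family in $\mathbb R^3$ has no flat direction. Then there is $c>0$ such that, for all sufficiently small $\theta$ and $x\ne x^*$, with $\rho=|x-x^*|$,*

$$\sum_{j=0}^{2k}\rho^j\big(|\nabla^jh(x,\theta)|+|\nabla^jh(x^*,\theta)|\big)\ge c\rho^D.\tag{6}$$

*Proof.* Otherwise there are $x_\nu\ne x_\nu^*$ and $\theta_\nu$, all tending to zero, for which the left side is $o(\rho_\nu^D)$. Complete $\omega_\nu=(x^*_\nu-x_\nu)/\rho_\nu$ to an orthonormal frame $(\omega_\nu,e_\nu,e_\nu')$, and pass to a subsequence along which the frames converge. For $(u,z)\in\mathbb R\times\mathbb R^2$, put

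$$H_\nu(u,z)=\rho_\nu^{-D}\,h\big(x_\nu+\rho_\nu u\,\omega_\nu+\rho_\nu^2(z_1e_\nu+z_2e'_\nu),\ \theta_\nu\big).$$

Then $H_\nu\ge0$, and its derivatives of order at most $2k$ tend to zero at $(0,0)$ and $(1,0)$.

Taylor's formula gives $H_\nu=P_\nu+O(\rho_\nu)$, locally uniformly and together with derivatives, where

$$P_\nu(u,z)=\sum_{i+2|\beta|\le D}\rho_\nu^{\,i+2|\beta|-D}a^\nu_{i\beta}\,u^iz^\beta .$$

Here $a^\nu_{i\beta}$ are the Taylor coefficients of $h(\cdot,\theta_\nu)$ at $x_\nu$ in the chosen frame. Their limits are not all zero, because $\lim\omega_\nu$ is not flat. Hence the largest absolute coefficient $\|P_\nu\|$ stays away from zero.

Along a further subsequence, $P_\nu/\|P_\nu\|$ converges to a polynomial $P\ne0$, and so does $H_\nu/\|P_\nu\|$, together with derivatives. Thus $P\ge0$, and $P$ vanishes to order at least $2k+1$ at $(0,0)$ and $(1,0)$. The order of a zero of a nonnegative polynomial is even, so both orders are at least $2k+2$.

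Write $P=\sum_\beta Q_\beta(u)z^\beta$, where $|\beta|\le D/2\le2k+1$. Each $Q_\beta$ vanishes to order at least $2k+2-|\beta|$ at both $u=0$ and $u=1$. However,

$$\deg Q_\beta\le D-2|\beta|<2(2k+2-|\beta|).$$

Hence every $Q_\beta$ is zero, a contradiction. ∎

**Lemma 4.8.** *Let $n\ge3$ and $n+2\le(D+2)\sigma$. If $D<6k$, then every $\sigma$-integrable family in $\mathbb R^n$ has exponent $1/(2k)$. In the remaining case $k=1$, $D=6$, it has every exponent below $1/2$.*

*Proof. Step 1: reduction to three dimensions.* Let $B$ be a small ball centered at $0$. Polar coordinates and rotation invariance give

$$\int_Bh(x,0)^{-\sigma}dx=c\int\Big(\int_{B\cap S}h(x,0)^{-\sigma}|x|^{n-3}dx\Big)dS,$$

where $S$ is uniformly distributed over the three-dimensional subspaces. Fix an $S$ for which the inner integral is finite.

Suppose that $\omega$ is flat for the restriction of $h$ to $S$. Uniformly over $z\in S\cap\omega^\perp$ with $|z|\le1$, we have

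$$h(s\omega+s^2z,0)=A(z)s^{D+1}+O(|s|^{D+2}).$$

Since $h\ge0$ and $D+1$ is odd, $A=0$. At fixed $s$ these points fill a disk of area $\pi s^4$. The inner integral is therefore at least

$$c\int_0^{c}s^{-\sigma(D+2)+n-3+4}\,ds=\infty,$$

a contradiction. So the restriction has no flat direction. By treating the coordinates in $S^\perp$ as additional parameters and using Fubini's theorem, it suffices to prove the conclusion for a family in $\mathbb R^3$ without flat directions.

*Step 2: estimates on lines.* We use the one-dimensional sublevel inequality [12]: if $F$ is $C^j$ on an interval $I$, $j\ge1$, and $|F^{(j)}|\ge A>0$ there, then

$$\operatorname{length}\{u\in I:|F(u)|\le\varepsilon\}\le C_j(\varepsilon/A)^{1/j}.\tag{7}$$

Let $m$ be the order of vanishing of $h(\cdot,0)$ at $0$. There is no flat direction, so $m\le D$. The case $m=0$ is trivial. If $1\le m\le2k$, then (7), applied in a direction $v$ with $\partial_v^mh(0,0)\neq0$, gives exponent $1/m\ge1/(2k)$. We may thus assume $m>2k$.

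The unit vectors $v$ with $\partial_v^mh(0,0)\ne0$ form a nonempty open subset of the sphere. Choose in it a finite set $V$ on which no nonzero homogeneous polynomial of degree at most $2k$ vanishes identically. Equivalence of norms gives

$$|\nabla^jh|\le C\max_{v\in V}|\partial_v^jh|,\qquad1\le j\le2k.\tag{8}$$

Take a ball $U$ and a range of $\theta$ so small that (6) holds and no $\partial_v^mh$, $v\in V$, has a zero. By Rolle's theorem, $\partial_v^jh$ takes each value at most $m-j$ times on any chord of $U$ in direction $v$. On such a chord, every set $\{|\partial_v^jh|\ge A\}$ with $j\le2k$ is therefore a union of at most $2m+1$ intervals.

*Step 3: decomposition by thickness.* Fix $\theta$ and $\varepsilon$, and define

$$T_s=\{x\in U:|\nabla^jh(x,\theta)|\le\varepsilon s^{-j}\text{ for }0\le j\le2k\}.$$

As $s\downarrow0$, these sets increase to the set in (5). Put $s_0=\varepsilon^{1/D}$ and $s_1=\varepsilon^{1/(2k)}\le s_0$.

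By (6), the distance $\rho$ between two points of $T_s$ satisfies either $\rho\le s$ or $\rho^D\le C\varepsilon(\rho/s)^{2k}$. Hence

$$\operatorname{diam}T_s\le C(s_1/s)^{2k/(D-2k)},\qquad s\le s_0.\tag{9}$$

At $s=s_0$ the right side equals $Cs_0$. Since $D\le6k$, this gives $\operatorname{vol}T_{s_0}\le Cs_0^3\le Cs_1$.

By (8), each point of $T_s\setminus T_{2s}$ satisfies $h\le\varepsilon$ and $|\partial_v^jh|\ge c\varepsilon s^{-j}$ for some $v\in V$ and $1\le j\le2k$. For fixed $v$ and $j$, Step 2 shows that such points occupy length at most $Cs$ on each line in direction $v$. The lines that meet $T_s$ have a cross-section of area at most $C(\operatorname{diam}T_s)^2$. Thus (9) yields

$$\operatorname{vol}(T_s\setminus T_{2s})\le Cs\min\big\{1,(s_1/s)^{4k/(D-2k)}\big\}.$$

Sum over $s=2^{-i}s_0$, $i\ge1$. The terms with $s\le s_1$ contribute $O(s_1)$. If $D<6k$, then $4k/(D-2k)>1$, and the other terms also contribute $O(s_1)$. If $D=6k$, they contribute $O(s_1(1+\log(1/\varepsilon)))$. ∎

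Near the critical dimension, integrability also forces some quadratic directions, and each of these adds $1/2$ to the exponent.

**Lemma 4.9.** *Let $h$ be a $\delta$-integrable family in $\mathbb R^n$, with $\delta\ge3$. If $h(0,0)=0$, then $n>2\delta$. If $r\in\{1,2,3\}$ and $n\le4\delta+1-r$, then $h$ has exponent $(r+1)/2$.*

*Proof.* We may assume $h(0,0)=0$. Let $R$ be the rank of the Hessian of $h(\cdot,0)$ at $0$. Write $x=(u,z)$, with $z$ in the kernel of the Hessian and $u$ orthogonal to it. Odd Taylor terms cancel under symmetrization, so

$$h(x,0)\le h(x,0)+h(-x,0)\le C(|u|^2+|z|^4).$$

The set $\{|u|^2+|z|^4\le\varepsilon\}$ has volume $c\varepsilon^{(n+R)/4}$. Integrability therefore requires $n+R>4\delta$. This gives $n>2\delta\ge6$, and under the second hypothesis it gives $R\ge r$.

Now choose new orthogonal coordinates $x=(u,z)\in\mathbb R^r\times\mathbb R^{n-r}$ in which the Hessian in $u$ is positive definite. The implicit function theorem provides a smooth solution $u=u_*(z,\theta)$ of $\nabla_uh=0$ with $u_*(0,0)=0$. Put $\bar h(z,\theta)=h((u_*(z,\theta),z),\theta)\ge0$. By Taylor's formula, near the origin,

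$$\bar h+c|u-u_*|^2\le h\le\bar h+C|u-u_*|^2.\tag{10}$$

Since $2\delta>r$, integrability and (10) imply that $\bar h(\cdot,0)>0$ almost everywhere. Integrating $h(\cdot,0)^{-\delta}$ over $|u-u_*|\le\bar h^{1/2}$ then shows that $\bar h$ is $(\delta-r/2)$-integrable. Moreover, $n-r\ge3$ and

$$(n-r)+2\le4\delta+3-2r\le6(\delta-r/2),$$

where the last inequality is $r+3\le2\delta$.

Lemma 4.8 with $k=1$ and $D=4$ shows that $\bar h$ has exponent $1/2$. By (10), $h\le\varepsilon$ implies both $\bar h\le\varepsilon$ and $|u-u_*|\le C\varepsilon^{1/2}$. Hence $h$ has exponent $1/2+r/2$. ∎

It remains to pass from volumes to filtering errors. This is the usual induction of [2, 3], combined with truncation.

**Lemma 4.10.** *Let $0<\lambda\le2$, and suppose that every $\delta$-integrable family in $\mathbb R^n$ has exponent $\lambda$. Then Assumptions 4.1–4.5 imply $\mathcal E_t^N(\phi)=O(N^{-\lambda})$.*

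*Proof.* By Assumptions 4.2 and 4.4, $q_t$ is a $\delta$-integrable family around each point of $K_t$, with $x'$ as the parameter. A finite cover of $K_t$ gives

$$\sup_{x'}\operatorname{vol}\{x:(x,x')\in K_t,\ q_t(x\mid x')\le\varepsilon\}\le C\varepsilon^\lambda .$$

For large $v$, the set $\{w_t>v\}$ lies in $K_t\cap\{q_t\le C/v\}$. Consequently

$$\sup_{x'}\int_{\{w_t>v\}}q_t(x\mid x')\,dx\le Cv^{-1-\lambda},\qquad v\ge1.\tag{11}$$

On $K_t$, the function $g_t$ is bounded below, so $\phi$ is bounded. Outside $K_t$, we have $w_t\le Cg_t$. Hence, everywhere,

$$w_t(1+|\phi|^4)\le C(1+w_t).\tag{12}$$

Together with step 3 of the algorithm, this gives the deterministic bound $(\tilde\pi^N_{t|t},|\phi|^4)\le C$. The resampling error therefore has fourth moment $O(N^{-2})$, and it suffices to treat $\tilde\pi^N_{t|t}$.

We use induction on $t$, starting from the order $N^{-2}$ for bounded functions at $t=0$. Let $\mathcal F_{t-1}$ be the history of the algorithm up to time $t-1$. For $\psi\in\{1,\phi\}$, put $\xi_i=w^i\psi(\bar x^i)$ and $S_\psi=N^{-1}\sum_i\xi_i$, both computed from the *first* attempt at step 2. Given $\mathcal F_{t-1}$, the $\xi_i$ are independent, and double stochasticity gives

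$$\mathrm E[S_\psi\mid\mathcal F_{t-1}]=(\pi^N_{t-1|t-1},f(g_t\psi)).\tag{13}$$

By (11) and (12), the conditional tails of $|\xi_i|$ are at most $Cv^{-1-\lambda}$. Set $\xi_i'=\xi_i1_{\{|\xi_i|\le N\}}$. Conditionally on $\mathcal F_{t-1}$, we obtain

$$\begin{gathered}\mathrm P(\xi_i\ne\xi_i'\text{ for some }i)\le CN^{-\lambda},\qquad \mathrm E|\xi_i-\xi_i'|\le CN^{-\lambda},\\ \mathrm E|\xi_i'|^4\le CN^{3-\lambda},\qquad\mathrm E|\xi_i'|^2\le N^{1-\lambda/2}\,\mathrm E|\xi_i|^{1+\lambda/2}\le CN^{1-\lambda/2}.\end{gathered}$$

The fourth central moment of $N^{-1}\sum_i\xi'_i$ is thus at most $C(N^{-3}N^{3-\lambda}+N^{-2}N^{2-\lambda})=O(N^{-\lambda})$.

The function $f(g_t\psi)$ is bounded, so the induction hypothesis applies to (13). It follows that

$$\mathrm E\min\{1,\Delta^4\}\le CN^{-\lambda},\qquad\Delta=\sum_{\psi\in\{1,\phi\}}\big|S_\psi-(\pi_{t|t-1},g_t\psi)\big|.$$

If $\Delta\le(\pi_{t|t-1},g_t)-\gamma_t$, then the first attempt is accepted, and $S_\phi/S_1$ differs from $(\pi_{t|t},\phi)$ by at most $C\Delta$. Otherwise we use the deterministic bound. In both cases the error of $(\tilde\pi^N_{t|t},\phi)$ is at most $C\min\{1,\Delta\}$, which closes the induction. ∎

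We can now collect the positive statements. If $n\le2\delta$, Lemma 4.9 shows that $q_t$ has no zero. It is then bounded below on $K_t$, and the weights are bounded.

Lemmas 4.9 and 4.10 with $r=3,2,1$ give the orders $N^{-2}$, $N^{-3/2}$ and $N^{-1}$ for $n\le4\delta-2$, $n\le4\delta-1$ and $n\le4\delta$, respectively. Lemma 4.8 with $D=4k+2$, followed by Lemma 4.10, gives $\kappa(n,p)\ge1/(2k)$ for $3\le n\le4(k+1)\delta-2$. Replacing $k$ by $k+1$ gives the first inequality in part iv. The examples of the next section complete the proof. ∎

## 5. ANALYTICAL EXAMPLE

Consider the linear Gaussian model

$$x_0\sim\mathrm N(0,I),\qquad x_t\sim\mathrm N(x_{t-1},I),\qquad y_t\sim\mathrm N(x_t,I),\tag{14}$$

with $y_1=(3,0,\dots,0)$ and any thresholds satisfying Assumption 4.1. Let $\phi$ be the first coordinate, so that $(\pi_{1|1},\phi)=2$. Assumptions 4.2 and 4.3 hold.

Choose integers $0\le r\le n-2$ and $a,k,M\ge1$. Write $x=(u,z)\in\mathbb R^r\times\mathbb R^{n-r}$, omitting $u$ when $r=0$, and define

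$$b(x,x')=|u|^{2a}+\big(|z|^2-|x'|^2\big)^{2k}+|x'|^{2M},\tag{15}$$

$$q_1(x\mid x')=\frac{f(x\mid x')}{Z(x')}\,\frac{b(x,x')}{1+b(x,x')},\tag{16}$$

where $Z(x')\in(0,1)$ is the normalizing constant. At later times take $q_t=f$.

The weight $w_1=g_1Z(1+1/b)$ is infinite only at $(x,x')=(0,0)$. At $x'=0$, the zero of $q_1$ is isolated and is harmless in high dimension. For small $x'\ne0$, it is replaced by a sphere on which $q_1$ is positive but very small.

**Proposition 5.1.** *Suppose that*

$$\delta<\frac r{2a}+\frac{n-r}{4k}.\tag{17}$$

*Then Assumptions 4.1–4.5 hold and, for all large $N$,*

$$\mathcal E_1^N(\phi)\ge cN^{-\mu},\qquad\mu=\frac r{2a}+\frac1{2k}+\frac nM.\tag{18}$$

*Proof.* All derivatives of $b/(1+b)$ have at most polynomial growth, so $Z$ and $q_1$ are smooth. The polynomial $b$ vanishes only at the origin and tends to infinity at infinity. Hence $f/q_1=Z(1+1/b)$ is bounded outside every neighborhood of the origin, which gives Assumption 4.5.

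For $x'\ne0$, the weight is bounded in $x$. For $x'=0$, Assumption 4.4 reduces to local integrability of $(|u|^{2a}+|z|^{4k})^{-\delta}$. By scaling, this is equivalent to (17).

For small $\varepsilon$, put $s=\varepsilon^{1/(2M)}$ and consider the pairs $(x,x')$ with

$$s/2\le|x'|\le s,\qquad|u|^{2a}\le\varepsilon,\qquad\varepsilon^{1/(2k)}\le|z|^2-|x'|^2\le2\varepsilon^{1/(2k)}.$$

The shell in $z$ has volume at least $cs^{n-r-2}\varepsilon^{1/(2k)}$. The whole set therefore has volume at least $cs^{2n}\varepsilon^{r/(2a)+1/(2k)}=c\varepsilon^\mu$. On this set $\varepsilon\le b\le C\varepsilon$, so $q_1\ge c\varepsilon$ and $w_1\ge c/\varepsilon$. Every selected ancestor has law $\mathrm N(0,I)$. Thus each weight of the first attempt satisfies, for large $v$,

$$\mathrm P(w^i\ge v)\ge cv^{-1-\mu}.\tag{19}$$

For $|x|\ge1$ we have $w_1\le Cg_1$, so $w_1|\phi|\le C_1$ for some constant $C_1$. For $|x|<1$ we have $\phi\le1$. Consequently

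$$\frac{\sum_iw^i\phi(\bar x^i)}{\sum_iw^i}\le1+\frac{C_1N}{\sum_iw^i}.$$

Let $L=\max\{2C_1,\gamma_1,\sup g_1\}$, and let $G$ be the event that some weight of the first attempt is at least $LN$. On $G$, this attempt is accepted and $(\tilde\pi^N_{1|1},\phi)\le3/2$, whereas the true value is $2$. Resampling is conditionally unbiased, so Jensen's inequality gives $\mathcal E_1^N(\phi)\ge\mathrm P(G)/16$.

Given $\mathcal F_0$, the events $\{w^i\ge LN\}$ are independent. Since $\mathrm E[w^i\mid\mathcal F_0]\le\sup g_1$, Markov's inequality shows that the sum $\Lambda$ of their conditional probabilities is at most $1$. Hence, by (19),

$$\mathrm P(G)\ge\mathrm E[1-e^{-\Lambda}]\ge\tfrac12\mathrm E\Lambda\ge cN^{-\mu}.\qquad∎$$

*Completion of the proof of Theorem 4.6.* Condition (17) does not involve $M$, which may be arbitrarily large. Taking $a=1$ gives the following bounds.

| $(r,k)$ | Condition (17) | Consequence |
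|---|---|---|
| $(2,1)$ | $n>4\delta-2$ | $\kappa(n,p)\le3/2$ |
| $(1,1)$ | $n>4\delta-1$ | $\kappa(n,p)\le1$ |
| $(0,k)$ | $n>4k\delta$ | $\kappa(n,p)\le1/(2k)$ |

To see that $\kappa(n,p)\le2$ in every dimension, take $q_t=f$ in (14) and a bounded, continuous, nonconstant test function. Resampling adds to the mean square error $N^{-1}$ times the expected variance of this function under $\tilde\pi^N_{1|1}$. That expectation has a positive limit, so the fourth error moment is at least $cN^{-2}$.

Finally, if $n>2\delta$, then (16) with $b=|x|^2+|x'|^2$ satisfies all the assumptions and has unbounded weights. This proves the converse in part i. ∎

**Remark 5.2.** Three choices of parameters are instructive for $p=7$.

- For $n=23$, $(r,a,k)=(2,1,1)$ and $M=92$, we get $\mathcal E^N_1(\phi)\ge cN^{-7/4}$. Thus Theorem 4.5 of [1] is false if its Assumption 4.4 is read as written, with pointwise finiteness. The example does not satisfy the uniform version of that assumption.
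- For $n=22$, $(r,a,k)=(3,1,1)$ and $M>22$, condition (17) holds and (19) gives $\mathrm E[(w^i)^4]=\infty$. The order $N^{-2}$ nevertheless holds by Theorem 4.6.
- For $n=48$ and $(r,a,k)=(1,3,2)$, condition (17) holds and gives $\kappa(48,7)\le5/12<1/2$. The last formula in part iii therefore does not extend to all the dimensions in part iv.

## 6. CONCLUSION

Under Assumptions 4.1–4.5, a weight moment of order $p\ge4$ that is finite at each previous state guarantees the Monte Carlo rate in $L^4$ exactly when $n\le4p-6$. For the seventh moment, the condition admits no singular weights up to dimension 12. It admits them without loss of rate in dimensions 13 to 22, and it no longer guarantees that rate from dimension 23 on. We have determined the worst-case exponent except in the two dimensions per block listed in Theorem 4.6(iv), where its exact value remains open.
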